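# Extremal alignments of independent sequences over a large alphabet are polynomially far apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alignments that realize a longest common subsequence of two sequences all lie between a highest and a lowest one. Lember, Matzinger and Vollmer proved that for sufficiently related sequences of length $n$, the distance between these two alignments is $O(\ln n)$. They conjectured that this fails for independent sequences. We prove the conjecture when the letters are uniformly distributed over any sufficiently large fixed alphabet. With probability tending to one, the distance exceeds $n^c$, where $c>0$ is an absolute constant. For such alphabets, the distance therefore gives a consistent test between independent and sufficiently related sequences. The case of small alphabets remains open.

## 1. Introduction

Consider two sequences $X=X_1\ldots X_n$ and $Y=Y_1\ldots Y_n$ over an alphabet of $K$ letters. An *alignment* is a set of pairs $(i_1,j_1),\ldots,(i_k,j_k)$, strictly increasing in both coordinates, with $X_{i_t}=Y_{j_t}$ for every $t$. It is *optimal* if $k$ equals the length $L_n$ of a longest common subsequence (LCS). For independent i.i.d. sequences, $L_n/n$ converges to the Chvátal–Sankoff constant $\gamma$ [3]. Its value is unknown, although $\gamma\sqrt K\to2$ for uniform letters as $K\to\infty$ [11].

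Optimal alignments are rarely unique, but all of them lie between a *highest* alignment $H$ and a *lowest* alignment $L$, the *extremal alignments*. Lember, Matzinger and Vollmer [12] proposed the distance between $H$ and $L$ as a measure of homology. They proved that it is $O(\ln n)$ when $X$ and $Y$ descend from a common ancestor and are related strongly enough.

For independent sequences they had simulations only, and conjectured that the logarithmic bound fails. The follow-up study [6] also records this as unproven. The method needs this second half: without it, a small distance is no evidence of relatedness. We supply it for large alphabets.

*Example.* Let $X=\mathrm{ACGT}$ and $Y=\mathrm{AGCT}$. Then
$$H=\{(1,1),(2,3),(4,4)\},\qquad L=\{(1,1),(3,2),(4,4)\}.$$
The two alignments disagree on the stretch $(\mathrm{CG},\mathrm{GC})$. Inserting G after the first letter of $X$ lengthens the LCS and makes the optimal alignment unique. Deleting that letter restores the tie. Our proofs compare the numbers of such insertions and deletions.

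The closest earlier result on independent sequences is due to Amsalu, Matzinger and Popov [1]. They give an inverse-polynomial lower bound on the probability of macroscopic non-uniqueness, which does not describe a typical pair of sequences. Hauser and Matzinger [5] use the bias of a random letter change to prove local uniqueness at most places in a model with few gaps.

In percolation with independent weights, modification arguments in the tradition of [10, 2] show that geodesics contain prescribed bounded patterns [8]. The cost of such a modification is exponential in its size, so it does not reach polynomial scales. Dembin, Elboim and Peled [4] prove, for independent absolutely continuous weights, that geodesics which stay close for long must meet. Theorem 1.3 below is a counterpart of that result. In our model one letter governs a whole row or column, so every modification also affects distant alignments.

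### 1.1. The organization of the paper and the main results

#### 1.1.1. Preliminary results

Section 2 describes the effect of inserting one letter. It also states the estimates, proved in the Appendix, for which the alphabet must be large. They control the slope of nearly optimal alignments and give two rates. A random insertion improves an optimal alignment with probability at least of order $K^{-1/2}$. Only a fraction $O(K^{-2/3})$ of the letters can be matched by two alignments with different partners. Thus an insertion that helps one alignment usually does not help a competitor.

#### 1.1.2. The main results

Distances between points are measured in the maximum norm. Following [12], fix $\alpha_n\in(0,1)$, and let $H_o$ and $L_o$ consist of the pairs of $H$ and $L$ with first coordinate at most $n(1-\alpha_n)$. The restricted Hausdorff distance is
$$h_o(H,L)=\max\Big\{\max_{z\in H_o}\operatorname{dist}(z,L),\ \max_{z\in L_o}\operatorname{dist}(z,H)\Big\}.$$
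It is at most the full Hausdorff distance.

There are absolute constants $c,c_0>0$ and $K_0$ for which the following three theorems hold.

**Theorem 1.1.** *Let $K\ge K_0$ be fixed, and let $X,Y$ be independent sequences of i.i.d. uniform letters. If $\alpha_n\le1/3$, then for all large $n$,*
$$\mathbb P\big(h_o(H,L)>n^c\big)\ge1-n^{-1/3}.$$

It follows from two results on intervals where the extremal alignments disagree. Call an interval of indexes of $X$ *free* if it contains no first coordinate of a pair in $H\cap L$.

**Theorem 1.2.** *For $K,X,Y$ as in Theorem 1.1 and large $n$, with probability at least $1-n^{-2/5}$ there is a free interval of $\lceil n^{c_0}\rceil$ indexes in $[1,2n/3]$.*

**Theorem 1.3.** *For $K,X,Y$ as in Theorem 1.1 and large $n$, the following holds with probability at least $1-n^{-10}$. Every free interval of $\lceil n^{c_0}\rceil$ indexes contains the first coordinate of a pair $z\in H$ with $\operatorname{dist}(z,L)>n^c$.*

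For related sequences in the sense of [12], put $\gamma_R=\lim L_n/n$. Theorem 1.1 of [12] gives $\mathbb P(h_o>C\ln n)=O(n^{-2})$, for suitable $C$ and $\alpha_n\to0$, under a condition on $\gamma_R$. For uniform marginals, the condition reads
$$-\gamma_R\log_2K+(1-\gamma_R)\log_2(q\bar q)+\min(\gamma_R,1-\gamma_R)\log_2(\bar q/q)+2h_2(\gamma_R)<0.$$
Here $1-1/K=q\le\bar q\le1$, and $h_2$ is the binary entropy. The two middle terms have a nonpositive sum, and $h_2(s)\le s\log_2(e/s)$. So the condition holds whenever $\gamma_R>e/\sqrt K$.

**Corollary 1.1.** *Let $K\ge K_0$, let the marginals be uniform, and take $\alpha_n=1/3$. The probability of $h_o(H,L)\le\ln^2n$ tends to $0$ for independent sequences, and to $1$ for related sequences with $\gamma_R>e/\sqrt K$.*

The constants are not optimized, and $K_0$ is very large. In particular, the results do not cover the four-letter alphabet.

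Theorem 1.2 is proved in Section 3. Section 4 contains an entropy argument, from which Theorems 1.3 and 1.1 are derived in Section 5.

## 2. Preliminaries

A *configuration* is a pair $\omega=(x,y)$ of finite sequences. Its *sides* are $|x|$ and $|y|$, its LCS length is $\Lambda(\omega)$, and its *weight* is $\operatorname{wt}(\omega)=K^{-|x|-|y|}$. The weight of a set is the sum of the weights of its elements. The configurations with given sides have total weight one. The *deficit* of an alignment $P$ is $\Lambda-|P|$.

A lattice point $z$ *lies on* $P$ if each pair of $P$ is either at most $z$ in both coordinates or greater than $z$ in both. An increasing sequence of such points can be completed to a lattice path from $(0,0)$ to $(|x|,|y|)$ whose vertices lie on $P$. This path enters each pair of $P$ by a diagonal step, and otherwise makes horizontal or vertical unit steps.

The *box* between $z\le z'$ is the configuration with index intervals $(z_1,z_1']$ and $(z_2,z_2']$. If $z,z'$ lie on $P$, then $P$ restricts to an alignment of the box, with no larger deficit.

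### Extremal alignments and anchors

The $t$th pairs of two optimal alignments cannot be strictly ordered in both coordinates, since splicing would then give a longer alignment. As in [12, Section 2], it follows that there are optimal alignments $H,L$ such that every optimal $P$ satisfies
$$i^H_t\le i^P_t\le i^L_t,\qquad j^L_t\le j^P_t\le j^H_t.\tag{2.1}$$
Between two points on $H$, the restriction of $H$ is the highest alignment of the box.

The pairs in $H\cap L$ are called *anchors*. An anchor has the same rank in $H$ and $L$, so it belongs to every optimal alignment. A *stretch* is the box strictly between two consecutive anchors. For this purpose, $(0,0)$ and $(|x|+1,|y|+1)$ count as anchors. The *size* of a stretch is the sum of its sides minus its LCS length. It is at least as large as either side.

### Combinatorics

An *edit* is the insertion or deletion of one letter of $x$. An insertion, specified by a position and a letter, is *improving* if it increases $\Lambda$. A letter of $x$ is *essential* if every optimal alignment matches it. Deleting an essential letter is exactly the inverse of an improving insertion.

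**Lemma 2.1.** *An improving insertion destroys no anchor, and any other insertion creates no anchor. Of the two configurations, take the one with the smaller set of anchors, and call its stretch containing the edit the active stretch. Outside the active stretch, the two configurations have the same anchors, stretches, essential letters and improving insertions.*

*Proof.* After an improving insertion, each optimal alignment consists of an old optimal alignment and one pair using the new letter. After any other insertion, the old optimal alignments remain optimal. This proves the first claim.

The smaller set of anchors cuts both configurations into the same boxes, except for one. Optimal alignments consist of these anchors together with arbitrary optimal alignments of the boxes. Hence each listed property is decided inside a single box. ∎

Let $P$ have pairs $(i_t,j_t)$, $1\le t\le k$, and put $(i_0,j_0)=(0,0)$. A *slot* of $P$ consists, for some $1\le t\le k$, of a position between the letters $i_{t-1}$ and $i_t$ of $x$, and a letter occurring in $y$ strictly between $j_{t-1}$ and $j_t$. To *fill* the slot, insert that letter and pair it with its last such occurrence. Slots of an optimal alignment are improving insertions.

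**Lemma 2.2.** *Filling a slot of $H$ gives the highest alignment of the new configuration.*

*Proof.* Let $H'$ be the result, with the new pair in rank $t$. Any new optimal alignment $P'$ is an old optimal alignment $P$ with a new pair, in some rank $s$. By (2.1), $s\le t$. In ranks below $s$ or above $t$, the inequalities (2.1) between $H'$ and $P'$ are inherited.

Let $s\le u\le t$. The $u$th pair of $P'$ is weakly to the right of the new letter, and that of $H'$ is weakly to its left. It remains to bound the second coordinate of the $u$th pair of $P'$.

- If $u<t$, it is less than $j^P_u\le j^H_u$.
- If $u=t>s$, it equals $j^P_{t-1}\le j^H_{t-1}$.
- If $u=t=s$, it is an occurrence of the new letter before $j^P_t\le j^H_t$.

In each case it is at most $j^{H'}_u$. ∎

Let $\Lambda_{u,v}$ be the LCS length after removing the first $u$ letters of $x$ and the last $v$ letters of $y$. Exchanging the tails of two intersecting lattice paths gives the standard inequality
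$$\Lambda_{u,v}+\Lambda_{u',v'}\ge\Lambda_{u,v'}+\Lambda_{u',v}\qquad(u\le u',\ v\le v').$$
Consequently,
$$\Gamma_{u,v}:=\Lambda_{0,0}+\Lambda_{u,v}-\Lambda_{u,0}-\Lambda_{0,v}\tag{2.2}$$
is nonnegative and nondecreasing in $u$ and $v$.

### Regular configurations

Two alignments *cross* at a letter of $x$ if both match it, with different partners.

**Proposition 2.1.** *For every $\sigma\in(0,1/2)$ there are $S\ge2$, $\kappa\in(0,1)$ and $K_1$, depending only on $\sigma$, with the following property. Let $K\ge K_1$, let $n$ be large, and let $n/2\le n'\le2n$. Outside a set of weight $n^{-100}$, the configurations with sides $n',n$ satisfy:*

**(R1)** *Let $z\le z'$ lie on an alignment $P$, and let the sides of the box between them have sum $r\ge n^\sigma$. If $P$ has deficit at most $\sqrt r$, then the ratio of these sides is in $[1/S,S]$. Moreover, the restriction of $P$ has between $1$ and $2r/\sqrt K$ pairs and at least $\kappa r\sqrt K$ slots.*

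**(R2)** *Let $r\ge n^\sigma$, and let $I$ be an interval of at most $r$ letters of $x$. If each of two alignments matches $I$ into an interval of at most $r$ letters of $y$, then they cross at no more than $3rK^{-2/3}$ letters of $I$.*

From now on, fix $\sigma=10^{-5}$ and the corresponding $S,\kappa$. A configuration satisfying (R1) and (R2) is *regular*. Put
$$\ell=\lceil n^\sigma\rceil,\qquad D=\ell^3,\qquad m=D^8,\qquad M=\lceil\sqrt n\rceil,\qquad c_0=11\sigma/4.$$
Throughout, $K$ is larger than a suitable absolute constant, and $n$ is large in terms of $K$.

## 3. Long non-uniqueness stretches

Suppose that all stretches are short. We shall create a long one, at a small polynomial cost in weight, in any of about $\sqrt n$ places. The place can be read off from the result, so configurations with only short stretches must be rare.

### 3.1. Tame configurations

In this section $|y|=n$ and $\big||x|-n\big|\le m$. All edits are made among the first $n/3$ letters of $x$.

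A stretch is *long* if its size is at least $D$ and its left anchor precedes the last $\lceil n/2\rceil$ letters of $x$. A configuration is *tame* if it has no long stretch.

A *window* is an interval of letters of $x$. It grows or shrinks when we edit inside it. For a given window, let $b(\omega)$ be the number of its essential letters. Let $a(\omega)$ be $1/K$ times the number of improving insertions into it, both end positions included. Lemma 2.1 gives:

**(T1)** An improving insertion keeps a configuration tame.

**(T2)** If two tame configurations differ by one edit, then the active stretch, together with the edited letter, has at most $D$ letters of $x$. In particular, $a$ and $b$ change by at most $2D$.

We shall move mass between configurations. Suppose that each $\omega$ with given sides carries mass at most $\operatorname{wt}(\omega)$. If it divides this mass equally among its improving insertions in the window, then
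$$\text{each insertion }\omega\to\omega'\text{ carries at most }\operatorname{wt}(\omega')/a(\omega).\tag{3.1}$$
At most $b(\omega')$ such insertions lead to $\omega'$. If instead the mass is divided among the deletions of essential letters in the window, then
$$\omega'\text{ receives at most }\operatorname{wt}(\omega')\max_{\omega\to\omega'}\frac{a(\omega')}{b(\omega)}.\tag{3.2}$$

For $0\le i\le n/(4M)$, let $W_i=(iM,(i+1)M]$, and let $a_i,b_i$ be the counts for this window. For a regular configuration, (R1) gives
$$a_i\ge\kappa M/\sqrt K,\qquad b_i\le4SM/\sqrt K.$$
Let $\delta_i$ be the smallest of the numbers $D^{-2},2D^{-2},4D^{-2},\ldots$ for which $b_i\le e^{\delta_i/2}a_i$. Then $e^{\delta_i}\le(4S/\kappa)^4$, so $\delta_i$ takes only $O(\ln n)$ values.

Let $G(i,\delta)$ be the set of tame regular configurations with sides $n,n$ and $\delta_i=\delta\le\delta_{i+1}$. Let $O_i$ be the set of non-tame configurations whose first long stretch has its left anchor at an $x$-index in $(iM,(i+3)M]$. There are $2m+1$ possible lengths of $x$, so
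$$\sum_i\operatorname{wt}(O_i)\le3(2m+1).\tag{3.3}$$

### 3.2. Protection against distant alignments

Fix $i$ and $\delta$, and put $g=\lceil80\delta^{-1}\ln m\rceil+1$. The *margin* of a configuration is the smallest deficit of an alignment that contains no anchor with $x$-letter in $W_i$.

**Lemma 3.1.** *Let $\omega$ be tame, with margin at least $g$, and suppose that $W_i$ has grown by at most $D^3$ letters. Make fewer than $g$ edits, all insertions or all deletions, to the right of $W_i$ and within $M$ letters of it. If the resulting configuration is the first non-tame one, then it belongs to $O_i$.*

*Proof.* An optimal alignment of the result induces an alignment of $\omega$ with deficit less than $g$. It therefore contains an anchor of $\omega$ in $W_i$. Nothing was edited before that anchor, so it contains all earlier anchors of $\omega$ too. Thus the first anchor in $W_i$ survives, and the stretches before it are unchanged and not long.

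By Lemma 2.1, every long stretch lies in the active stretch of the last edit. So it begins before that edit or within $D$ letters after it, and hence before $(i+3)M$. ∎

**Lemma 3.2.** *Let $E\subset G(i,\delta)$ have weight at least $n^{-2}$. There is a set $E^*$ of tame regular configurations with margin at least $g$ such that*
$$\operatorname{wt}(E^*)\ge m^{-324}\operatorname{wt}(E).$$
*All its elements arise from $E$ by the same number, at most $D^3$, of improving insertions in $W_i$.*

*Proof.* Suppose that fewer than $D^3$ rounds of insertions have produced a set $E'$ of tame regular configurations. Suppose also that they have margin at least $k$, where $k<g$, and that $\operatorname{wt}(E')\ge n^{-3}$. Initially $E'=E$ and $k=0$.

Divide the weight of each $\omega\in E'$ among its improving insertions in $W_i$. By (T1) and (T2), the counts $a,b$ stay within $D^5$ of their starting values. Since $a_i\ge D^{10}$ and $\delta\ge D^{-2}$, every insertion $\omega\to\omega'$ used satisfies
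$$b(\omega')/a(\omega)\le e^\delta,\qquad a(\omega)\ge\kappa M/(2\sqrt K).$$
By (3.1), each $\omega'$ receives at most $e^\delta\operatorname{wt}(\omega')$.

Choose an alignment $P$ attaining the margin of $\omega'$. Removing the inserted letter gives an alignment of $\omega$ that avoids its anchors in $W_i$. The deficit is unchanged if $P$ matches that letter, and drops by one otherwise. So $\omega'$ has margin at least $k$. If its margin is exactly $k$, then the inserted letter must be essential and matched by $P$.

Such a letter is matched by $H$, $L$ and $P$. The three partners are not all equal, because $P$ avoids the anchors. Thus $H$ crosses $L$ or $P$ there. If $\omega'$ is regular, (R1) and (R2) allow at most $12SMK^{-2/3}$ such letters. Hence a regular $\omega'$ with margin exactly $k$ receives at most $\varepsilon\operatorname{wt}(\omega')$, where $\varepsilon=24SK^{-1/6}/\kappa$. We take $K$ so large that $\varepsilon e^\delta\le1/4$.

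Let $E_0$ be the set of regular images, and let $E_+\subset E_0$ consist of those with margin at least $k+1$. Then
$$\operatorname{wt}(E')\le(e^\delta-\varepsilon)\operatorname{wt}(E_+)+\varepsilon\operatorname{wt}(E_0)+e^\delta n^{-100}.$$
We claim that
$$\operatorname{wt}(E_+)\ge e^{-4\delta}\operatorname{wt}(E')\quad\text{or}\quad\operatorname{wt}(E_0)\ge e^\delta\operatorname{wt}(E').$$
Otherwise $1-e^{-3\delta}\le\frac14(1-e^{-5\delta})+e^\delta n^{-97}$. This is impossible, since $1-e^{-5\delta}\le2(1-e^{-3\delta})$ and $\delta\ge D^{-2}$.

Continue with $E_+$ and $k+1$ in the first case, and with $E_0$ and $k$ in the second. Until $k=g$, the weight stays at least $e^{-4\delta g}\operatorname{wt}(E)\ge m^{-324}\operatorname{wt}(E)\ge n^{-3}$. It never exceeds one, so the second case occurs at most $4g+2\delta^{-1}\ln n$ times. Hence $k$ reaches $g$ in fewer than $D^3$ rounds. ∎

### 3.3. The key lemma

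**Lemma 3.3.** *If $\operatorname{wt}(G(i,\delta))\ge1/n$, then $\operatorname{wt}(O_i)\ge m^{-330}\operatorname{wt}(G(i,\delta))$.*

*Proof.* Write $G=G(i,\delta)$.

**Case 1: $\delta=D^{-2}$.** Here $g>D^2$. Apply Lemma 3.2 to $E=G$. Starting from $E^*$, insert $D^2$ uniformly random letters, one at a time, directly after $W_i$. Stop if the configuration ceases to be tame. At every step, each configuration carries at most its own weight.

On each side of the insertion point, take the nearest anchor separated from it by at least $D$ letters. By tameness and (R1), the second coordinates of these two anchors differ by at most $6SD$. If the process never stops, both remain anchors by (T2). Their first coordinates then differ by at least $D^2$, which violates (R1).

So the mass that never stops is at most $n^{-100}$. By Lemma 3.1, $\operatorname{wt}(O_i)\ge\operatorname{wt}(E^*)-n^{-100}$, which suffices.

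**Case 2: $\delta>D^{-2}$.** The minimality of $\delta_{i+1}$ gives $b_{i+1}>e^{\delta/4}a_{i+1}$. We use this surplus of essential letters to create a long stretch by deletions.

A *cell* is a configuration with $m\le|x|\le2m$ and $|y|\le m^2$, all of whose stretches have size less than $D$. Its *core* is $x$ without the first and last $D$ letters. It is *loaded* if the counts in the core satisfy
$$b\ge e^{\delta/8}a+D^4.$$

In a loaded cell, delete a uniformly chosen essential letter of the core, and do this $g-1$ times. Stop if a stretch of size at least $D$ appears. Property (T2) applies to this process as well, and $Dg=o(D^4)$. So essential letters never run out, and each step that does not stop the process has
$$a(\omega')/b(\omega)\le e^{-\delta/8}.\tag{3.4}$$
Call a loaded cell *stable* if the process avoids stopping with probability at least $1/2$. By (3.2) and (3.4), the stable cells with given sides have weight at most $2e^{-\delta(g-1)/8}\le2m^{-10}$.

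For $\omega\in G$, choose anchors in $W_{i+1}$ so that the boxes strictly between consecutive chosen anchors have $x$-sides in $[m,2m]$, and fewer than $3m$ letters remain at the ends. By (R1), these boxes are cells. Summing over their cores gives
$$\sum(b-e^{\delta/8}a)\ge\frac\delta8a_{i+1}-\frac{3DM}m-3m\ge\frac M{D^3}.$$
The cells that are not loaded contribute at most $M/D^4$ in total, and each loaded cell contributes at most $2m$. Thus at least $2k$ cells are loaded, where $k=\lceil M/m^2\rceil$.

All these cells lie in a square of side $2SM$, and they use disjoint letters. The probability that some such square contains $k$ stable cells in increasing order is at most
$$n^2\binom{\lceil2SM\rceil}k^2\big(2m^3\cdot2m^{-10}\big)^k\le n^2m^{-2k}\le n^{-100}.$$
Outside this event, at least $k$ of the cells are loaded and not stable. There are at most $2mM$ possible $x$-intervals for a cell. Hence one fixed interval is the $x$-interval of a loaded, non-stable cell on a set $E\subset G$ with $\operatorname{wt}(E)\ge m^{-4}\operatorname{wt}(G)$.

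Apply Lemma 3.2 to $E$. Its insertions preserve the cell and the two anchors bounding it. Starting from $E^*$, delete $g-1$ random essential letters of the core, stopping when the whole configuration ceases to be tame.

While it is tame, the bounding anchors survive by (T2), so this process agrees with the process in the cell. It therefore stops with probability at least $1/2$. By Lemma 3.1, it then lies in $O_i$.

By (3.2) and (3.4), each configuration reached before stopping carries at most its own weight. At the stopping step it receives at most $2m$ times its weight, since $a\le2m$ and $b\ge1$. Therefore
$$\operatorname{wt}(O_i)\ge\frac{\operatorname{wt}(E^*)}{4m}\ge m^{-330}\operatorname{wt}(G).\qquad∎$$

### 3.4. Proof of Theorem 1.2

A strictly decreasing run of the numbers $\delta_i$ has length $O(\ln n)$. So each tame regular configuration with sides $n,n$ belongs to at least $\sqrt n/\ln^2n$ of the sets $G(i,\delta)$. Lemma 3.3 and (3.3) give
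$$\sum_{i,\delta}\operatorname{wt}(G(i,\delta))\le m^{332}=O(n^{0.08}).$$
Hence, with probability at least $1-n^{-2/5}$, the configuration $(X,Y)$ is regular and has a long stretch. Its left anchor has first coordinate at most $n/2$. By (R1), its $x$-side is at least $D/(2S)\ge\lceil n^{c_0}\rceil$. Its first $\lceil n^{c_0}\rceil$ indexes form the required interval. ∎

## 4. Alignments with a close competitor

### 4.1. Blocks and chains

A *block* is a configuration $(x,y)$ with $|y|=\ell$, together with an alignment. A *chain* is a finite sequence of blocks. Concatenation turns it into a configuration with an alignment, and its weight is the weight of that configuration. A *segment* is a run of consecutive blocks, and $\xi_{\le q}$ denotes the first $q$ blocks of $\xi$. In this section, a *deletion* removes one pair of the alignment together with its $x$-letter.

A chain is *highest* if its alignment is the highest one and the last $x$-letter of each block is matched. A highest chain is determined by its configuration, and its segments are highest. By Lemma 2.2, it stays highest when a slot of one of its blocks is filled.

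Put
$$\beta=\frac{4S\ell}{\sqrt K},\qquad\mu=\frac{\kappa\ell}{4\sqrt K}.$$
A block is *regular* if:

- $\ell/S\le|x|\le S\ell$;
- it has at most $\beta$ pairs and at least $4K\mu$ slots;
- any two alignments of its configuration cross at no more than $\mu/2$ letters.

A chain is regular if all its blocks are.

For $e\le n/\ell$, cut $Y$ after index $e\ell$, and cut $X$ after the last letter that $H$ matches into $Y_1\ldots Y_{e\ell}$. The result is the *chain of $H$*. If $(X,Y)$ is regular and $K^{1/6}\ge24S/\kappa$, then this chain is regular and highest.

### 4.2. A counting lemma

The following lemma is in the spirit of Kesten's pattern theorem [10]. Fix
$$0\le p_1<q_1\le p_2<q_2\le\cdots\le p_t<q_t\le N\le n/\ell.$$
For each $s$, let $U_s$ be any set of chains with $q_s$ blocks. Let $d_s(\xi)$ be the number of deletions in block $p_s+1$ that take $\xi_{\le q_s}$ into $U_s$. Say that $\xi$ is *isolated at $s$* if $\xi_{\le q_s}\in U_s$ and $d_s(\xi)\le2\mu$.

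**Lemma 4.1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. The regular highest chains with $N$ blocks that are isolated at $(1-c_1)t$ or more indexes have total weight at most $n^2e^{-c_1t}$.*

*Proof.* Put $\lambda=1/(4\beta)$. Given a regular highest chain $\xi$, make one choice for each $s$:

- do nothing, with factor $1-\lambda d_s(\xi)$; or
- if $\xi_{\le q_s}\in U_s$, fill one slot of block $p_s+1$, with factor $\lambda$.

All conditions and factors refer to the original chain $\xi$. The output is a highest chain.

Fix an output. We claim that the products of the factors, summed over all ways to obtain it, total at most one. Reconstruct $\xi$ from left to right. Given $\xi_{\le p_s}$, append blocks $p_s+1,\ldots,q_s$ of the output, and call the result $\zeta$. Either $\xi_{\le q_s}=\zeta$, with factor $1-\lambda d_s(\zeta)$, or $\xi_{\le q_s}$ arises from $\zeta$ by one of $d_s(\zeta)$ deletions, with factor $\lambda$ each. These factors are nonnegative and sum to one, which proves the claim.

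The outputs have at most $n^2$ different $x$-sides, so their total weight is at most $n^2$. Filling a slot divides the weight by $K$. Therefore
$$\sum_\xi\operatorname{wt}(\xi)\prod_{s=1}^t\Big(1-\lambda d_s(\xi)+4\lambda\mu\,\mathbf 1\{\xi_{\le q_s}\in U_s\}\Big)\le n^2.$$
Each term of the product is at least $1/2$. At an isolated index it is at least $1+2\lambda\mu=1+\kappa/(32S)$. Choose $c_1$ so that $(1+\kappa/(32S))^{1-c_1}2^{-c_1}\ge e^{c_1}$. ∎

### 4.3. Thin chains

Fix an integer $1\le w\le\sqrt\ell$, and consider a chain with alignment $P$. A *shadow* is an alignment $Q$ of the same configuration such that
$$(i,j)\in P,\ (i,j')\in Q\quad\Longrightarrow\quad1\le|j-j'|\le w.$$
Let $\Phi=|P|-\max|Q|$, the maximum being over all shadows.

Among the letters of a regular block matched by both $P$ and $Q$, at most $2w$ have their $Q$-partner outside the block. Hence
$$\text{a shadow matches at most }\mu/2+2w\le\mu\text{ of the letters matched by }P\text{ in a regular block}.\tag{4.1}$$
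After a deletion, what remains of a shadow is again a shadow. Applying this to a largest shadow gives:

**(F)** No deletion increases $\Phi$. In each regular block, all but at most $\mu$ deletions decrease $\Phi$ by at least one.

A regular highest chain is *thin* if each of its segments has $\Phi\le2w$ and $\Gamma_{w,w}\ge1$. Let $Z_N$ be the total weight of the thin chains with $N$ blocks. Segments of thin chains are thin, so
$$Z_{N+N'}\le Z_NZ_{N'}.\tag{4.2}$$
Moreover,
$$Z_N\le w^2.\tag{4.3}$$
To see this, let $\varphi(a)\in[0,w]$ be the mean of $\Lambda_{0,0}-\Lambda_{0,w}$ for a random configuration with sides $a$ and $N\ell$. The mean of $\Gamma_{w,w}$ is then $\varphi(a)-\varphi(a-w)$. The sum of these means over $a\ge w$ telescopes to at most $w^2$. Since $\Gamma_{w,w}\ge0$ and a highest chain is determined by its configuration, (4.3) follows.

### 4.4. The key lemma

**Lemma 4.2.** *There is an absolute constant $c_2\in(0,1/2)$ such that, for $w=\lfloor\ell^{c_2}\rfloor$ and large $n$, we have $Z_{2\ell}\le1/2$.*

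If this failed, a random thin chain would be nearly Markov on most scales. By (F), the function $\Phi$ has range $O(w)$ on thin chains, yet responds to almost every deletion. On each nearly Markov scale, we can increase the ratio of response to range by a constant factor. This can happen only $O(\ln w)$ times. The logarithmic cost used to record the ratio is inspired by the entropy of partial orders in [9].

*Proof.* Put $N=2\ell$, and suppose that $Z_N>1/2$. Let $\xi$ be a random thin chain with $N$ blocks, chosen with probability proportional to weight. All probabilities and expectations in this proof refer to $\xi$. We write $I$ for mutual information.

**Step 1: a bound on information.** Compare the law of $\xi$ with the product of the normalized weights on thin chains with $q$ and $N-q$ blocks. Mutual information is at most the relative entropy with respect to any product law. So (4.3) gives
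$$I(\xi_{\le q};\xi_{>q})\le\ln\frac{Z_qZ_{N-q}}{Z_N}\le\ln(2w^4).\tag{4.4}$$

**Step 2: gauges.** A *$(p,k)$-gauge* is a pair of $[0,1]$-valued functions $V,A$, defined on all chains with $p+2k$ blocks, with the following property. For every such chain $\zeta$ and each of its blocks $p+1,\ldots,p+k$, the deletions $d$ in that block satisfy
$$\Delta_d:=V(\zeta)-V(\zeta^d)\ge0,\qquad\sum_d\big(A(\zeta)-\Delta_d\big)_+\le\mu A(\zeta).\tag{4.5}$$
Here $\zeta^d$ is the result of the deletion. Convex combinations of gauges are gauges.

The *cost* of a gauge is $\mathbb E[-\ln A(\xi_{\le p+2k})]$. Let $C(p,k)$ be the infimum of the costs. Then
$$0\le C(p,k)\le\ln(2w+1).\tag{4.6}$$
For the upper bound, let $V$ be $(\Phi+1)/(2w+1)$ truncated to $[0,1]$. Let $A=1/(2w+1)$ on regular chains with $0\le\Phi\le2w$, and let $A=0$ elsewhere. By (F), this is a gauge.

Let $R$ be a large even constant, chosen below, and put $T=\lfloor\ln\ell/(2\ln R)\rfloor$. For $0\le t\le T$, let $C_t$ be the average of $C(p,R^t)$ over $0\le p<\ell$.

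**Step 3: passing to a smaller scale.** Fix $1\le t\le T$ and put $k=R^{t-1}$. For each $p<\ell$, choose a $(p,Rk)$-gauge $(V,A)$ of cost at most $C(p,Rk)+1$.

For $0\le r<R/2$, put $p'=p+2rk$. Call blocks $p'+k+1,\ldots,p'+2k$ the *buffer*. Let $\eta$ denote the later blocks, up to block $p+2Rk$.

For a chain $\zeta$ with $p'+2k$ blocks, let $V'(\zeta)$ and $A'(\zeta)$ be the averages of $V(\zeta\eta)$ and $A(\zeta\eta)$. Here $\eta$ is drawn from its conditional law given only the buffer of $\zeta$. For a buffer of probability zero, use any fixed $\eta$. Deletions in blocks $p'+1,\ldots,p'+k$ do not change this law, so $(V',A')$ is a $(p',k)$-gauge.

Put
$$\iota=I(\xi_{\le p'+k};\eta\mid\text{buffer}),$$
and let $\iota_t$ be its average over $p$ and $r$. By Jensen's inequality,
$$\mathbb E\ln\frac{A\cdot\mathbb P(\eta\mid\text{buffer})}{A'\cdot\mathbb P(\eta\mid\xi_{\le p'+2k})}\le0.$$
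Equivalently,
$$\mathbb E[-\ln A']\le\mathbb E[-\ln A]+\iota.\tag{4.7}$$

Let $F_r=\mathbb E[V\mid\xi_{\le p+2rk}]$. We regard it as a function of the first $p'$ blocks, equal to zero where it is undefined. The expected squared increments of this martingale sum to at most one. Also, Pinsker's inequality gives $\mathbb E|V'-F_{r+1}|\le\sqrt\iota$.

For a constant $\tau\le1/5$, chosen below, define
$$U=\{\zeta:\ |V'(\zeta)-F_r(\zeta_{\le p'})|\le\tau^2\}.$$
By Markov's inequality, on average over $p$ and $r$,
$$\mathbb P(\xi_{\le p'+2k}\notin U)\le\tau^{-2}\big(\sqrt{2/R}+\sqrt{\iota_t}\big).\tag{4.8}$$

Let $\mathcal E$ be the set of chains in $U$ for which more than $2\mu$ deletions in block $p'+1$ lead into $U$. Fix $r$ and the residue of $p$ modulo $2k$. The intervals $(p',p'+2k]$ are then disjoint, and there are at least $\sqrt\ell/3$ of them.

Apply Lemma 4.1 to these intervals and their sets $U$. Since $Z_N>1/2$, the expected fraction of non-isolated indexes is at least $c_1/2$. At such an index, $\xi_{\le p'+2k}$ lies outside $U$ or in $\mathcal E$. By (4.8), on average over $p$ and $r$,
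$$\mathbb P(\xi_{\le p'+2k}\in\mathcal E)\ge\frac{c_1}2-\tau^{-2}\big(\sqrt{2/R}+\sqrt{\iota_t}\big).\tag{4.9}$$

**Step 4: lowering the cost.** For $\zeta\in\mathcal E$, more than $2\mu$ deletions decrease $V'$ by at most $2\tau^2$. Thus (4.5) gives $2\mu(A'-2\tau^2)\le\mu A'$, that is, $A'\le4\tau^2$ on $\mathcal E$.

Let $\psi$ be $(V'-F_r+\tau)/(2\tau)$ truncated to $[0,1]$. Deletions in blocks $p'+1,\ldots,p'+k$ leave $F_r$ unchanged, so they do not increase $\psi$. On $\mathcal E$ we have
$$A'\le4\tau^2\le V'-F_r+\tau\le2\tau.$$
So there, a deletion that decreases $V'$ by $\Delta$ decreases $\psi$ by at least $\min(\Delta,A')/(2\tau)$. It follows that $\big(\psi,A'\mathbf 1_{\mathcal E}/(2\tau)\big)$ is a $(p',k)$-gauge.

Average this gauge with $(V',A')$, with equal weights. Writing $\theta=\ln(1/(2\tau))$, we obtain
$$C(p',k)\le\mathbb E[-\ln A']+\ln2-\theta\,\mathbb P(\xi_{\le p'+2k}\in\mathcal E).$$
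Now average over $p$ and $r$. By (4.6), the shift $p'-p\le\sqrt\ell$ changes the average by $o(1)$. So (4.7) and (4.9) give
$$C_{t-1}\le C_t+2+\iota_t-\frac{\theta c_1}2+\theta\tau^{-2}\big(\sqrt{2/R}+\sqrt{\iota_t}\big).$$
Choose $\tau$ so that $\theta c_1\ge12$, and then $R$ so that $\theta\tau^{-2}\sqrt{2/R}\le1$. Since $\theta\tau^{-2}\sqrt{\iota_t}\le1+\theta^2\tau^{-4}\iota_t$, there is an absolute constant $B$ such that
$$C_{t-1}\le C_t-1+B\iota_t.\tag{4.10}$$

**Step 5: summing over scales.** Let $J_q(s)$ be the mutual information between $\xi_{\le q}$ and the next $s$ blocks, or all remaining blocks if there are fewer. It is nondecreasing in $s$. For $q=p'+k$, the chain rule gives
$$\iota\le J_q(R^{t+1})-J_q(R^{t-1}).$$
For fixed $r$, the index $q$ takes $\ell$ distinct values below $N$. Hence, by (4.4),
$$\sum_{t=1}^T\iota_t\le\frac1\ell\sum_{q<N}\sum_{t=1}^T\big(J_q(R^{t+1})-J_q(R^{t-1})\big)\le4\ln(2w^4).$$
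Summing (4.10) and using (4.6), we get
$$\Big\lfloor\frac{\ln\ell}{2\ln R}\Big\rfloor\le\ln(2w+1)+4B\ln(2w^4).$$
The constants $R$ and $B$ do not depend on $w$. For $w=\lfloor\ell^{c_2}\rfloor$ with $c_2$ small enough, this inequality fails for large $n$. ∎

## 5. Proofs of Theorems 1.3 and 1.1

Take $w=\lfloor\ell^{c_2}\rfloor$. Say that $H$ and $L$ *run together* along a segment of the chain of $H$ if:

- the segment contains no anchor;
- each point on $H$ between the corners of the segment is within distance $w$ of every point on $L$ that shares a coordinate with it.

**Lemma 5.1.** *With probability at least $1-n^{-50}$, the configuration $(X,Y)$ is regular, and $H$ and $L$ do not run together along any segment of $\lceil\ell^{3/2}\rceil$ blocks.*

*Proof.* Put $t=\lceil\ln^2n\rceil$ and $N'=2\ell t$. By Lemma 4.2 and (4.2), $Z_{N'}\le2^{-t}$. A union bound over starting points shows that the chain of $H$ has a thin segment of $N'$ blocks with probability at most $n^22^{-t}$. Discard this event and the irregular configurations.

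Suppose that $H$ and $L$ run together along $\lceil\ell^{3/2}\rceil$ blocks, beginning with block $p_1+1$. For $1\le s\le t$, put
$$p_s=p_1+(s-1)(N'+1),\qquad q_s=p_s+N'+1.$$
Blocks $p_1+1,\ldots,q_t$ all belong to this segment.

Consider any subsegment, with corners $z\le\tilde z$. By (2.1), at any point on $H$, at least as many pairs of $L$ lie weakly below it as weakly to its left. So $L$ has points $z+(u,0)$ and $\tilde z-(0,v)$ with $u,v\ge0$. Since the alignments run together, $u,v\le w$. The part of $L$ between these two points is a shadow of the subsegment, with $\Lambda_{u,v}\ge\Lambda_{0,0}-2w$ pairs. Thus every subsegment has $\Phi\le2w$.

Blocks $p_s+2,\ldots,q_s$ do not form a thin chain. So one of their subsegments has $\Gamma_{w,w}=0$, and hence $\Gamma_{u,v}=0$. For this subsegment, form two alignments of $(X,Y)$:

- follow $L$ to $z+(u,0)$, continue optimally to $\tilde z$, and then follow $H$;
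- follow $H$ to $z$, continue optimally to $\tilde z-(0,v)$, and then follow $L$.

By (2.2), they have $2L_n$ pairs in total, so both are optimal. The first restricts to an optimal alignment of the first $q_s$ blocks, and it agrees with $L$ on the $x$-letters of block $p_s+1$.

Let $U_s$ be the set of all highest chains with $q_s$ blocks. A deletion in block $p_s+1$ that leads into $U_s$ must remove a letter that is essential for the first $q_s$ blocks. That letter is therefore matched by $L$ as well as by $H$. By the count in (4.1), there are at most $\mu$ such letters.

Thus the first $q_t$ blocks of the chain of $H$ are isolated at every $s$. The probability that these blocks equal a given chain is at most the weight of that chain. By Lemma 4.1 and a union bound over $p_1$, the supposed event has probability at most $n^3e^{-c_1t}$. ∎

*Proof of Theorem 1.3.* Put $c=\sigma c_2/2$. Apply Proposition 2.1 a second time, with $c/2$ in place of $\sigma$, and let $S'$ be the resulting slope constant. The constant $c$ depends on neither $S'$ nor $K$, so this only increases $K_0$. With probability at least $1-n^{-10}$, both this finer version of (R1) and the conclusion of Lemma 5.1 hold.

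Let $I$ be a free interval of $\lceil n^{c_0}\rceil$ indexes. Suppose that every pair of $H$ with first coordinate in $I$ is within $n^c$ of $L$. By (R1), the box of $H$ over $I$ has $y$-side at least $n^{c_0}/S$. So $\lceil\ell^{3/2}\rceil+1$ consecutive blocks have all their pairs over $I$. Consider the segment formed by all but the last of them.

Let $z$ be a point on $H$ between the corners of this segment. By the finer (R1), the next pair of $H$ is within $n^{c/2}+1$ of $z$. Hence some pair $z''\in L$ is within $2n^c$ of $z$.

Let $z'$ be a point on $L$ that shares a coordinate with $z$. The points $z'$ and $z''$ are comparable, and they differ by at most $2n^c$ in that coordinate. By the finer (R1), they differ by at most $2S'n^c$ in the other. So $z'$ is within $4S'n^c\le w$ of $z$.

Thus $H$ and $L$ run together along the segment, contrary to Lemma 5.1. ∎

*Proof of Theorem 1.1.* By Theorems 1.2 and 1.3, with probability at least $1-n^{-2/5}-n^{-10}\ge1-n^{-1/3}$, some pair of $H$ has first coordinate at most $2n/3$ and is farther than $n^c$ from $L$. Since $\alpha_n\le1/3$, this pair belongs to $H_o$. ∎

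## Appendix: Proof of Proposition 2.1

Here $\sigma\in(0,1/2)$ is arbitrary. An event is *overwhelming* if, for fixed $K$, the probability of its complement decays faster than every power of $n$. The slope estimate below uses concentration in a standard way; compare [7] and [4, Proposition 1.8].

**Crossings.** Suppose that two alignments cross at $k$ letters. This gives three increasing sequences $(i_t),(j_t),(j_t')$ with $j_t\ne j_t'$ and $x_{i_t}=y_{j_t}=y_{j_t'}$. The map $j_t\mapsto j'_t$ is increasing and has no fixed point, so it has no cycle. The $2k$ equalities therefore form a forest, and they hold with probability $K^{-2k}$.

For $k=\lceil3rK^{-2/3}\rceil$, the expected number of such systems in three given intervals of at most $r$ letters is at most
$$(er/k)^{3k}K^{-2k}\le(e/3)^{3k}.$$
A union bound over the intervals shows that (R2) is overwhelming.

**Scores.** Let $f(a,b)$ be the mean LCS length for sides $a,b$. It is symmetric and superadditive. By McDiarmid's inequality, it is overwhelming that every box satisfies
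$$|\Lambda-f(a,b)|\le\sqrt{a+b}\,\ln n.\tag{A.1}$$
We also have
$$\frac{\min(a,b)}{5\sqrt K}\le f(a,b)\le3\sqrt{ab/K}+5,\tag{A.2}$$
where the lower bound requires $\min(a,b)$ to be large.

For the upper bound, the expected number of alignments with $k$ pairs is at most $(e^2ab/(k^2K))^k$. For the lower bound, cut both sequences into pieces of length $\lceil\sqrt K\rceil$. The events $x_i=y_j$ are pairwise independent. By the second moment method, two corresponding pieces share a letter with probability at least $1/2$.

**Lemma A.1.** *For every $\theta\in(0,1)$ there is $\kappa_\theta>0$ such that, for $K$ large in terms of $\theta$, the following is overwhelming. In every box whose sides have sum $r\ge n^\sigma$, each alignment with $k\ge\theta r/\sqrt K$ pairs has at least $\kappa_\theta r\sqrt K$ slots.*

*Proof.* Put $u_t=i_t-i_{t-1}$ and $v_t=j_t-j_{t-1}$. For a small $\rho>0$, call $t$ *narrow* if $\min(u_t,v_t)\le\rho\sqrt K$. We have $\sum_t(u_t+v_t)\le r$ and $\sum_{u\ge1}e^{-u/\sqrt K}\le\sqrt K$. So the expected number of alignments with $k$ pairs and at least $k/2$ narrow indexes is at most
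$$K^{-k}\,2^k\,e^{r/\sqrt K}\,(2\rho K)^{k/2}K^{k/2}\le\big(2e^{1/\theta}\sqrt{2\rho}\big)^k\le2^{-k},$$
if $\rho=\rho(\theta)$ is small enough. It is thus overwhelming that no such alignment exists.

Put $s=\lfloor\rho\sqrt K\rfloor$. Call an index of $y$ a *repeat* if its letter equals one of the preceding $s$ letters. Given the past, this has probability at most $1/\sqrt K$. So it is overwhelming that every box under consideration contains at most $2r/\sqrt K\le2k/\theta$ repeats.

For each index $t$ that is not narrow, look at the $s$ letters of $y$ following $j_{t-1}$. If $s\ge16/\theta$, then at most $k/4$ of these groups contain $s/2$ or more repeats. At least $k/4$ groups therefore contain $s/2$ or more distinct letters. They give at least
$$\frac k4\cdot\rho\sqrt K\cdot\frac s2\ge\frac{\theta\rho^2}{16}\,r\sqrt K$$
slots. ∎

**The value of an extra letter.** Fix $S_0\ge2$, and suppose that $n^\sigma\le a+b\le3n$ and $a/b\in[1/(2S_0),2S_0]$. The difference $f(a+1,b)-f(a,b)$ is the probability that a uniformly random insertion is improving. Every slot of an optimal alignment is improving. So (A.1), (A.2) and Lemma A.1, with $\theta=1/(20S_0)$, give
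$$f(a+1,b)-f(a,b)\ge\lambda/\sqrt K,\tag{A.3}$$
where $\lambda>0$ depends only on $S_0$. By symmetry, the same holds in the second variable.

**Slopes.** Assume (A.1). Consider two nested boxes whose corners lie on an alignment $P$. The inner one has sides $a,b$ with sum $r\ge n^\sigma$. The outer one has sides $a',b'$ with sum $r'$ and ratio in $[1/S_0,S_0]$. Suppose that $r\le r'/(4S_0)$, and that both $\sqrt{r'}\ln n$ and the deficit of $P$ are $o(r)$.

Split the restriction of $P$ to the outer box at the two inner corners. By (A.1), (A.2) and superadditivity,
$$f(a',b')\le f(a'-a,b'-b)+3\sqrt{ab/K}+o(r).$$
On the other hand, (A.3) gives $f(a',b')\ge f(a'-a,b'-b)+\lambda r/\sqrt K$. Hence $ab\ge\lambda^2r^2/16$. So the ratio $a/b$ lies in $[1/S_1,S_1]$, where $S_1=16/\lambda^2$ depends only on $S_0$.

First take the whole configuration as the outer box. This bounds the ratio for $n^{0.6}\le r\le n^{0.9}$ and all deficits up to $\sqrt{3n}$. Larger boxes can be cut into boxes of these sizes.

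Next, suppose that the ratio in (R1) is bounded for all $r\ge n^s$, where $s\le0.6$. For $\max(n^\sigma,n^{3s/4})\le r<n^s$, choose an outer box along $P$ with $r^{4/3}\le r'\le r^{4/3}+2$. The argument above bounds the ratio for these $r$ too. After a number of steps depending only on $\sigma$, we obtain a bound $S$ for all $r\ge n^\sigma$. Neither $S$ nor the required lower bound on $K$ depends on anything but $\sigma$.

Finally, (A.1) and (A.2) show that the restriction of $P$ has between $r/(11S\sqrt K)$ and $2r/\sqrt K$ pairs. Lemma A.1 gives the bound on its slots. This proves (R1). ∎
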